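\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,times,bbm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{The price of localized conformal model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing among $K$ regression models on $n$ calibration points biases a conformal interval, and the standard correction lowers the miscoverage level by order $(\log K/n)^{1/2}$. We show that the necessary correction can be polynomially smaller. For i.i.d.\ data from any distribution and $\alpha\le1/2$, we construct an interval with coverage at least $1-\alpha$ without splitting the calibration sample. With high probability, it is no longer than the equal-tailed conformal interval of any model at a level lowered by order $(\omega D/n)^{1/2}+\alpha^{1/4}(D/n)^{3/4}$. Here $D=\log(nK)$, and $\omega$ measures how much that model's residual depends on the covariate. The bound extends to spatially varying selectors and to randomly localized intervals. If $n$ is large, $K\ge n$, $\log K\lesssim\alpha n$ and $\omega\lesssim\alpha$, no valid procedure improves the bound by more than a constant factor. In the same regime, valid rules that report shortest empirical intervals can pay order $(\alpha\log K/n)^{1/2}$ even when one model is exactly correct. Under additive symmetric unimodal noise with a correct selector, our bound on the mean conditional coverage error also has exponent $3/4$.
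\end{abstract}

\section{Introduction}

Conformal prediction turns any fitted regression function into a prediction interval with finite-sample coverage \citep{vovk2005,lei2018}. The length of that interval depends on the function, so it is natural to try several, and to use different ones in different parts of the covariate space. Once this choice is made on the calibration data, the coverage guarantee has to be repaired.

This paper asks what the repair must cost. We say that a procedure pays \emph{price} $\rho$ against a benchmark model if it has miscoverage at most $\alpha$ and is no longer than the conformal interval of that model at miscoverage level $\alpha-\rho$. This comparison is free of the scale of the response and makes sense for every distribution.

The assumption-free finite-sample bounds that we know of are of square-root order. \citet{yang2025} show that the shortest of $K$ conformal intervals is valid after the level is lowered by order $(\log K/n)^{1/2}$. Building on minimum volume set estimation \citep{scott2006}, \citet{lebars2025} obtain excess length of the same order for a finite class with Lipschitz residual quantile functions. \citet{liang2024} remove the selection bias by a full conformal argument and prove asymptotic optimality under regularity conditions, while \citet{hegazy2025} control the bias through stable randomized selection. Second-order length bounds are available when the noise has a smooth symmetric unimodal density \citep{lei2018}.

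A second strand of work calibrates near the test point \citep{guan2023,hore2025}, as a substitute for conditional coverage, which cannot be had without assumptions \citep{barber2021}. \citet{conrad2026} give finite-sample length bounds for this approach with a fixed or separately trained score. \citet{min2026} propose a rule for selecting among such procedures, without claiming finite-sample optimality. Our starting point is \citet{wang2026}, who select the shortest localized interval at each test point and recover marginal validity through a safe index set. They expect their method to imitate the locally best model when that model is accurate and well separated from its rivals, but they prove no length bound. The question is pressing in their setting, because the square-root price now involves only the local sample size.

We determine the price, and no separation is needed. For a model $f$ with residual $R=Y-f(X)$, let
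\begin{equation}\label{eq:omega}
\omega(f):=\sup_{z\in\R}\E\bigl|\pr(R\le z\mid X)-\pr(R\le z)\bigr|.
\end{equation}
For i.i.d.\ data and $\alpha\le1/2$, we construct a safe set of intervals from which any choice based on the calibration data is valid (Theorem~\ref{thm:valid}). With probability at least $1-n^{-2}$, its shortest member pays a price of order at most
\begin{equation}\label{eq:rate}
\Bigl(\frac{\omega(f)D}{n}\Bigr)^{1/2}+\alpha^{1/4}\Bigl(\frac Dn\Bigr)^{3/4}
\end{equation}
against the equal-tailed conformal interval of every candidate $f$ at once (Theorem~\ref{thm:oracle} and Corollary~\ref{cor:model}). Here $D\asymp\log(nK)$ for $K$ models, and $D\asymp s\log(nK)$ for a selector on the line with $s$ pieces. Neither $s$ nor $\omega(f)$ has to be known, and there is no density, moment or margin condition.

The bound shows that localization has a benefit for selection as well as a cost. It reduces the sample to $N$ points, but it also reduces $\omega$ when the residual law varies smoothly. If the localization bias is no larger than the sampling error, the local price is $O(\{\log(NK)/N\}^{3/4})$ (Corollary~\ref{cor:local}). For $\log K=o(N^{1/3})$ and fixed $\alpha$, this is smaller than the $N^{-1/2}$ fluctuation of a single conformal interval.

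Both terms in~\eqref{eq:rate} are necessary for every valid procedure when $n$ is large, $K\ge n$, $\log K\lesssim\alpha n$ and $\omega\lesssim\alpha$ (Theorem~\ref{thm:lower}). Moreover, length is the wrong criterion for attaining them. Valid rules that report shortest empirical intervals, including that of \citet{wang2026} with a partition localizer, can pay the square-root price even when $\omega=0$ (Theorem~\ref{thm:short}).

The main idea is that two endpoint functions that both look like conditional quantiles must miss nearly the same observations. All such endpoints therefore share most of their sampling error, and the shared part has mean zero whichever of them is selected. Our test of an endpoint is modelled on the Scheff\'e sets of density estimation \citep{yatracos1985,devroye2001} and on regression depth \citep{rousseeuw1999}. Bounding an empirical process on a set of small diameter is standard \citep{koltchinskii2006}, and the exponent $3/4$ arises for the same reason as in \citet{bahadur1966}. As far as we know, the resulting correction for selection and the lower bounds are new.

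\section{A new safe set for conformal model selection}

Let $(X_i,Y_i)$, $i\le n+1$, be i.i.d.\ from a distribution $P$ on $\cX\times\R$. The first $n$ pairs form the calibration set $\cD$, with empirical distribution $P_n$. Fix $\alpha\in(0,1/2]$. We write $|C|$ for Lebesgue measure, and we assume as usual that the suprema and selections below are measurable.

The candidate endpoints form a finite or infinite sequence $\cU_1\subseteq\cU_2\subseteq\cdots$ of fixed classes of functions $\cX\to\R$, each closed under adding constants. For a function $u$, put
\[
E_u^+:=\{(x,y):y>u(x)\},\qquad E_u^-:=\{(x,y):y<u(x)\}.
\]
Let $\cA_s$ consist of the sets $E_u^+$, $E_u^-$ and $\{(x,y):u(x)>v(x)\}$ with $u,v\in\cU_s$. Let $S_s$ be the largest number of subsets that $\cA_s$ cuts out of $2n$ points. Choose a non-decreasing sequence $D_s\ge\log(9nsS_s)$, and set $\eps_s:=(8D_s/n)^{1/2}$.

Two examples will be used. Both start from models $f_1,\ldots,f_K$ trained on separate data.
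\begin{itemize}
\item \emph{Finitely many models.} Take the single class $\cU_1=\{f_k+z:k\le K,\ z\in\R\}$. Every member of $\cA_1$ is a threshold set of one of $2K+K^2$ functions. Hence $S_1\le9K^2n$, and we may take $D_1=2\log(9nK)$.
\item \emph{Spatially varying selectors.} For $\cX\subseteq\R$, let $\cU_s$ contain the functions that have the form $f_k+z$ on each interval of some partition into at most $s$ intervals. The breakpoints, models and offsets are all free. A member of $\cA_s$ is a threshold set on each of at most $2s$ intervals, so $S_s\le3\{K(2n+1)\}^{4s}$, and we may take $D_s=7s\log(3nK)$.
\end{itemize}

Call $s$ \emph{admissible} if $\eps_s\le\sqrt\alpha/4$, and let $\cU$ be the union of the admissible classes. For $u\in\cU$, let $\eps(u)$ be the smallest $\eps_s$ with $u\in\cU_s$, and put $r(u):=3\sqrt\alpha\,\eps(u)$. For a distribution $Q$ and $u,v\in\cU$, define the contrasts
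\[
T_Q^\pm(u,v):=\pm\int\sgn\{v(x)-u(x)\}\Bigl(\one_{E_u^\pm}(x,y)-\frac\alpha2\Bigr)\,dQ(x,y).
\]
A large value of $T_Q^+(u,v)$ means that $u$ is exceeded too often where $v$ lies above it, or too rarely where $v$ lies below it. In either case $v$ is evidence that $u$ is not a conditional quantile. We summarize this evidence by
\[
\hat\eta^\pm(u):=3r(u)+\sup_{v\in\cU}\bigl\{T_{P_n}^\pm(u,v)-r(v)\bigr\}.
\]
Taking $v=u$ shows that $\hat\eta^\pm(u)\ge2r(u)$.

A \emph{band} $B=[l,u]$ assigns to $x$ the interval $B(x)=\{y:l(x)\le y\le u(x)\}$. We call a band with $l,u\in\cU$ \emph{safe} if
\begin{equation}\label{eq:safe}
P_n(E_l^-)+P_n(E_u^+)+3\eps(l)\sqrt{\hat\eta^-(l)}+3\eps(u)\sqrt{\hat\eta^+(u)}\le\alpha.
\end{equation}
The trivial band $B(x)=\R$ is also declared safe. Our first theorem allows any choice among safe bands, for example the one with the smallest average width over $X_1,\ldots,X_n$.

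\begin{theorem}\label{thm:valid}
Let $\hat B$ be a safe band chosen using $\cD$ and, possibly, independent randomness. For every distribution $P$,
\[
\pr\bigl(Y_{n+1}\in\hat B(X_{n+1})\bigr)\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
We may assume that $\cU$ is non-empty. Steps 1 and 3 apply to each sign separately, and we omit the sign there.

\emph{Step 1: a deterministic reference.} Where $v(x)>u(x)$ we have $\one_{E_u^+}\ge\one_{E_v^+}$ and $\one_{E_u^-}\le\one_{E_v^-}$. The terms involving $\alpha/2$ cancel when $u$ and $v$ are interchanged, so
\[
T_P(u,v)+T_P(v,u)=P(E_u\triangle E_v).
\]
Define $\eta(u):=2r(u)+\sup_{v\in\cU}\{T_P(u,v)-2r(v)\}\ge0$. Then $T_P(u,v)\le\eta(u)-2r(u)+2r(v)$, and hence
\begin{equation}\label{eq:diam}
P(E_u\triangle E_v)\le\eta(u)+\eta(v).
\end{equation}
Among the $u\in\cU$ with $P(E_u)\le2\alpha$, fix $u^\circ$ whose value of $\eta$ is within $3\sqrt\alpha\,\eps_1$ of the infimum, and put $F:=E_{u^\circ}$. If there is no such $u$, put $F:=\emptyset$. The two sets $F^+$ and $F^-$ depend on $P$ but not on the data. Therefore
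\[
Z:=(P-P_n)(F^+)+(P-P_n)(F^-)
\]
has mean zero.

\emph{Step 2: a good event.} We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron2005}. If a class of sets cuts at most $S$ subsets out of any $2n$ points, then with probability at least $1-8Se^{-n\eps^2/4}$ all of its members satisfy
\begin{equation}\label{eq:vc}
|P(A)-P_n(A)|\le\eps\sqrt{\max\{P(A),P_n(A)\}}\le\eps\sqrt{\min\{P(A),P_n(A)\}}+\eps^2.
\end{equation}
(The first inequality gives $|\sqrt{P(A)}-\sqrt{P_n(A)}|\le\eps$, which gives the second.) For each $s$, apply this with $\eps=\eps_s$ to the sets $A\cap A'$, $A\setminus F^\pm$ and $F^\pm\setminus A$, where $A,A'\in\cA_s$. These include $F^\pm$, because $\emptyset\in\cA_s$, and they cut out at most $5S_s^2$ subsets. Let $\Omega$ be the event that~\eqref{eq:vc} holds for all of these sets and all $s$. Then
\[
\pr(\Omega^c)\le\sum_s40S_s^2e^{-2D_s}\le\sum_s\frac{40}{81n^2s^2}\le n^{-2}.
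\]

\emph{Step 3: the shared error.} Work on $\Omega$, and let $u\in\cU$ satisfy $P_n(E_u)\le\alpha$. Given $v\in\cU$, put $e:=\max\{\eps(u),\eps(v)\}\le\sqrt\alpha/4$. Apply~\eqref{eq:vc} to $\{v>u\}$, to $\{v<u\}$, and to their intersections with $E_u$. This gives
\begin{equation}\label{eq:T}
|T_P(u,v)-T_{P_n}(u,v)|\le e\sqrt{2\alpha}+2e^2+\alpha e\le3\sqrt\alpha\,e\le r(u)+r(v).
\end{equation}
Consequently $\eta(u)\le\hat\eta(u)$. Writing $\eps=\eps(u)$, we also have $P(E_u)\le(\sqrt\alpha+\eps)^2\le2\alpha$. Thus $u^\circ$ exists, and $\eta(u^\circ)\le\eta(u)+r(u)$. By~\eqref{eq:diam},
\[
P(E_u\triangle F)\le2\hat\eta(u)+r(u)\le\tfrac52\hat\eta(u).
\]
Now apply~\eqref{eq:vc} to $E_u\setminus F$ and $F\setminus E_u$ to obtain
\begin{equation}\label{eq:shared}
\begin{aligned}
(P-P_n)(E_u)-(P-P_n)(F)&\le\eps\sqrt{P(E_u\setminus F)}+\eps\sqrt{P(F\setminus E_u)}+\eps^2\\
&\le\eps\sqrt{5\hat\eta(u)}+\eps^2\le3\eps\sqrt{\hat\eta(u)}-\eps^2.
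\end{aligned}
\end{equation}
The last inequality uses $\hat\eta(u)\ge6\sqrt\alpha\,\eps\ge24\eps^2$.

\emph{Step 4: averaging.} Let $M:=P\{(x,y):y\notin\hat B(x)\}$. We claim that $M\le\alpha-2\eps_1^2+Z$ on $\Omega$. If $\hat B$ is non-trivial, add~\eqref{eq:shared} for its two endpoints and use~\eqref{eq:safe}. If $\hat B$ is trivial, then $M=0$, while~\eqref{eq:vc} for $F^\pm$ gives
\[
\alpha-2\eps_1^2+Z\ge\alpha-2\eps_1\sqrt{2\alpha}-4\eps_1^2\ge\alpha\bigl(1-2^{-1/2}-\tfrac14\bigr)>0.
\]
Since $M\le1$ and $|Z|\le2$, we always have $M\le\alpha-2\eps_1^2+Z+3\cdot\one_{\Omega^c}$. Hence $\E M\le\alpha-2\eps_1^2+3n^{-2}\le\alpha$. The test point is independent of $\hat B$, so $\E M$ is the miscoverage probability.
\end{proof}

We next show that the safe set is large. For a band $B=[l,u]$, treated as fixed, define its \emph{tail excess}
\[
\Delta(B):=\E\Bigl(\pr\{Y<l(X)\mid X\}-\frac\alpha2\Bigr)_++\E\Bigl(\pr\{Y>u(X)\mid X\}-\frac\alpha2\Bigr)_+.
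\]
It vanishes exactly when both conditional tail probabilities are almost surely at most $\alpha/2$. Define also
\[
\rho_s(\Delta):=9\eps_s\sqrt{\Delta+13\sqrt\alpha\,\eps_s}\ \asymp\ \Bigl(\frac{\Delta D_s}n\Bigr)^{1/2}+\alpha^{1/4}\Bigl(\frac{D_s}n\Bigr)^{3/4}.
\]
Note that $\rho_s(\Delta)\le\alpha$ forces $s$ to be admissible.

\begin{theorem}\label{thm:oracle}
For every distribution $P$, the following holds on the event $\Omega$ above, which has probability at least $1-n^{-2}$. For all $s$, every band $B=[l,u]$ with $l,u\in\cU_s$ and
\[
P_n(E_l^-)+P_n(E_u^+)\le\alpha-\rho_s\bigl(\Delta(B)\bigr)
\]
is safe.
\end{theorem}

\begin{proof}
The hypothesis makes $s$ admissible. Write $\eps=\eps_s$, $\Delta=\Delta(B)$ and $\sigma:=\alpha-P_n(E_l^-)-P_n(E_u^+)\ge\rho_s(\Delta)$. By~\eqref{eq:T} and conditioning on $X$,
\[
\hat\eta^+(u)\le4r(u)+\sup_vT_P^+(u,v)\le12\sqrt\alpha\,\eps+\E\Bigl|\pr\{Y>u(X)\mid X\}-\frac\alpha2\Bigr|,
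\]
and similarly for $\hat\eta^-(l)$. By~\eqref{eq:vc}, $\alpha-P(E_l^-)-P(E_u^+)\le\sigma+\eps\sqrt{2\alpha}$. Using $|z|=2z_+-z$, we deduce that
\[
\hat\eta^-(l)+\hat\eta^+(u)\le\sigma+2\Delta+26\sqrt\alpha\,\eps.
\]
The square of the total penalty in~\eqref{eq:safe} is therefore at most
\[
18\eps^2\bigl(\sigma+2\Delta+26\sqrt\alpha\,\eps\bigr)=18\eps^2\sigma+\tfrac49\rho_s(\Delta)^2.
\]
Admissibility gives $\sigma\ge\rho_s(\Delta)\ge64\eps^2$, so this is at most $\sigma^2$. Hence~\eqref{eq:safe} holds.
\end{proof}

Thus the smallest safe band, for any measure of size, competes at exponent $3/4$ with every candidate band whose two tails are conditionally valid. The conditional law of $Y$ may vary with $x$ in any way.

\section{Consequences for localized selection}

We now compare with the conformal interval of a single model or selector $f$. Let $R_{(1)}\le\cdots\le R_{(n)}$ be the ordered residuals $Y_i-f(X_i)$. The equal-tailed split conformal band at miscoverage level $\gamma$ is
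\[
C_f(\gamma):=[f+R_{(j)},\,f+R_{(n+1-j)}],\qquad j:=\lfloor\gamma(n+1)/2\rfloor,
\]
with $C_f(\gamma):=\R$ if $j<1$. Let $\hat C$ be the narrowest safe band of constant width, and write $|\hat C|$ and $|C_f(\gamma)|$ for the widths. We assume that this minimum is attained. Otherwise one can use a near-minimizer that is also no wider than any safe benchmark band appearing below, up to an arbitrarily small tolerance.

\begin{corollary}\label{cor:model}
The band $\hat C$ has coverage at least $1-\alpha$, and the following hold.
\begin{enumerate}
\item[(a)] For every $P$, with probability at least $1-n^{-2}$,
\[
|\hat C|\le\inf_s\inf_{f\in\cU_s}\bigl|C_f\bigl(\alpha-2\rho_s(\omega(f))\bigr)\bigr|.
\]
\item[(b)] Suppose that $Y=f(X)+\xi$ with $f\in\cU_s$, where $\xi$ is independent of $X$ and has a symmetric density that is non-increasing on $[0,\infty)$. Then the exact minimizer $\hat C$ satisfies
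\[
\E\bigl|\pr\{Y_{n+1}\in\hat C(X_{n+1})\mid X_{n+1}\}-(1-\alpha)\bigr|\le4\rho_s(0)+4/n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Coverage follows from Theorem~\ref{thm:valid}. Write $\eps=\eps_s$, and note that $\rho_s(\omega+2\sqrt\alpha\,\eps)\le2\rho_s(\omega)$ for all $\omega\ge0$.

(a) Work on $\Omega$, and put $\gamma=\alpha-2\rho_s(\omega(f))$ and $B=C_f(\gamma)$. We may assume $j\ge1$, so that $s$ is admissible. Each empirical tail of $B$ is at most $(j-1)/n\le\gamma/2$. By~\eqref{eq:vc}, each population tail is then at most $\alpha/2+\eps\sqrt{\alpha/2}+\eps^2\le\alpha/2+\sqrt\alpha\,\eps$. The difference between a conditional tail probability and its mean has expected positive part at most $\omega(f)/2$. This follows from~\eqref{eq:omega}, after a monotone limit in $z$ for the lower tail. Hence $\Delta(B)\le\omega(f)+2\sqrt\alpha\,\eps$, and $B$ is safe by Theorem~\ref{thm:oracle}.

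(b) Put $\gamma=\alpha-2\rho_s(0)$ and $j=\lfloor\gamma(n+1)\rfloor$. Let $\pi(x)$ be the coverage probability given $X_{n+1}=x$. We claim that $\pi(x)\le1-\gamma+2/n$, which is trivial if $j<1$. If $j\ge1$, let $q$ be the $j$th largest absolute residual, and let $B=[f-q,f+q]$. The empirical tails of $B$ sum to at most $\gamma$. Its two conditional tails are equal and do not depend on $x$. On $\Omega$, it follows from~\eqref{eq:vc} that $\Delta(B)\le\eps\sqrt{2\alpha}+2\eps^2\le2\sqrt\alpha\,\eps$. So $B$ is safe, and $|\hat C|\le2q$.

No interval of length at most $2q$ has more mass than $[-q,q]$ under the law of $\xi$. The mass of $[-q,q]$ has expectation $1-j/(n+1)$. Thus $\pi(x)\le1-j/(n+1)+n^{-2}$, which proves the claim. Finally, $W:=\pi(X_{n+1})-(1-\alpha)$ has non-negative mean, so $\E|W|\le2\E W_+\le4\rho_s(0)+4/n$.
\end{proof}

In the second example, suppose that the regression function equals one of the $K$ models on each of $s$ unknown intervals, and that the noise is as in (b). Then the price and the mean conditional coverage error are both $O(\{s\log(nK)/n\}^{3/4})$. Here conditional coverage is averaged over the calibration sample.

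We turn to selection with a localizer, using the random centre of \citet{hore2025}. Let $H(x,\cdot)$ be a probability density for each $x$, with respect to a common measure, and suppose that $H\le\bar H<\infty$. Normalized Gaussian, exponential and box kernels qualify, as do partitions. Draw $\tilde X$ from $H(X_{n+1},\cdot)$, and retain each calibration point independently with probability $H(X_i,\tilde X)/\bar H$. Let $N$ be the number retained, and let
\[
P_{\tilde X}(dx,dy)\propto H(x,\tilde X)\,P(dx,dy).
\]
Let $\hat C^{\rm loc}$, $C_{f_k}^{\rm loc}$ and $\rho^{\rm loc}$ denote $\hat C$, $C_{f_k}$ and $\rho_1$ computed from the retained points, with the class $\{f_k+z\}$ and $D=2\log(9NK)$. If $N=0$, we report $\R$. Let $\omega_k(\tilde X)$ be the value of $\omega(f_k)$ under $P_{\tilde X}$.

\begin{corollary}\label{cor:local}
For every $P$, almost surely $\pr\{Y_{n+1}\in\hat C^{\rm loc}(X_{n+1})\mid\tilde X,N\}\ge1-\alpha$. Given $\tilde X$ and $N\ge1$, with probability at least $1-N^{-2}$,
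\[
|\hat C^{\rm loc}|\le\min_{k\le K}\bigl|C_{f_k}^{\rm loc}\bigl(\alpha-2\rho^{\rm loc}(\omega_k(\tilde X))\bigr)\bigr|.
\]
Suppose in addition that $H(\cdot,\tilde X)$ vanishes outside a set of diameter $h$, and that on this set the conditional distribution function of $Y-f_k(X)$ changes by at most $L\|x-x'\|^\beta$ in supremum norm between $x$ and $x'$. If $Lh^\beta\le(\alpha D/N)^{1/2}$, then the price against $f_k$ is at most a universal constant times $\alpha^{1/4}(D/N)^{3/4}$.
\end{corollary}

\begin{proof}
Given $\tilde X$, the test pair has law $P_{\tilde X}$ by Bayes' rule, and it is independent of $\cD$ and the retention decisions. Given also the retained indices, the retained pairs are i.i.d.\ from $P_{\tilde X}$, as in rejection sampling. The band depends only on these pairs, so Theorem~\ref{thm:valid} and Corollary~\ref{cor:model}(a) apply conditionally. Under the additional assumptions, $\omega_k(\tilde X)\le Lh^\beta$.
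\end{proof}

The smoothness condition concerns only the benchmark model and only the current window. That model need not equal the regression function, and the other $K-1$ models are arbitrary.

\section{Lower bounds}

Divide $\cX=[0,1)$ into $s$ equal intervals, called blocks. A \emph{blockwise selector} is a function that agrees with one of $f_1,\ldots,f_K$ on each block. Throughout this section $K\ge2$, and
\begin{equation}\label{eq:range}
m:=s\lfloor\log_2K\rfloor,\qquad\mu:=m/n,\qquad m_0\le m\le\alpha n/256,
\end{equation}
where $m_0$ is a sufficiently large universal constant. We write $c>0$ for a sufficiently small universal constant.

Both lower bounds use one family of distributions. Its parameters satisfy
\[
0<\delta_0\le\delta\le\alpha/16,\qquad\delta-\delta_0\le\alpha/32,\qquad0<\lambda\le1/4.
\]
Split each block into $m/s$ equal cells. Let $\chi(x)$ be $1$ on the left half of each cell and $-1$ on the right half. For $\theta\in\{-1,1\}^m$ and $x$ in the $j$th cell, put $\vartheta(x):=\chi(x)\theta_j$ and $f_\theta(x):=\delta\vartheta(x)$. The $K$ models are those $f_\theta$ for which $\theta$ repeats the same pattern in every block, with duplicates if $K$ is not a power of two. The blockwise selectors are then exactly the functions $f_\theta$.

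Define a flat-topped density $g$ and three constants by
\[
g(y):=\frac{\min\{1,(1+\alpha-|y|)_+/\alpha\}^2}{2(1+\alpha/3)},\quad
t:=\Bigl(1+\frac\alpha3\Bigr)\Bigl(1-\frac\alpha{1-\lambda}\Bigr),\quad
a:=(1-\lambda)g(0),\quad b:=\frac\lambda{2t}.
\]
Direct calculation gives
\begin{equation}\label{eq:consts}
\frac13\le1-\frac{4\alpha}3\le t\le1-\frac{2\alpha}3,\qquad
\frac9{28}\le a\le\frac{1-\lambda}2,\qquad
\frac\lambda2\le b\le\frac{3\lambda}2,\qquad
\frac{b^2}a\le7\lambda^2.
\end{equation}
Under $P_\theta$, the covariate is uniform, and $Y$ given $X=x$ has density $p_{\vartheta(x)}$, where
\[
p_{\pm1}(y):=(1-\lambda)g(y\mp\delta_0)+b\,\one\{|y\mp\delta|\le t\}.
\]
Thus $|Y|\le2$. The conditional density equals $a+b$ on $I_\theta(x):=[f_\theta(x)-t,f_\theta(x)+t]$ and is at most $a$ elsewhere. Since $2t(a+b)=1-\alpha$, the interval $I_\theta(x)$ is the shortest set with conditional coverage $1-\alpha$.

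The law of the residual $Y-f_\theta(X)$ depends on $x$ only through a shift of $g$ by $\pm(\delta-\delta_0)$, so $\omega(f_\theta)\le\delta-\delta_0$. When $\delta=\delta_0$, the noise is additive, independent of $X$, symmetric and unimodal.

\begin{lemma}\label{lem:family}
Under each $P_\theta$, the following hold.
\begin{enumerate}
\item[(a)] Any prediction set $C=C(\cD,X_{n+1})$, possibly randomized, with coverage at least $1-\alpha$ satisfies $\E|C|\ge2t+(\lambda/3)\,\E|C\triangle I_\theta(X_{n+1})|$.
\item[(b)] If $0\le\alpha-\gamma\le\alpha/10$, then $\E|C_{f_\theta}(\gamma)|\le2t+4(\alpha-\gamma)+21\lambda\sqrt{\alpha/n}+307/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\E|C|<\infty$. Write $I=I_\theta(X_{n+1})$. Given $C$ and $X_{n+1}$, the coverage probability exceeds $1-\alpha$ by at most
\[
a|C\setminus I|-(a+b)|I\setminus C|=\Bigl(a+\frac b2\Bigr)(|C|-2t)-\frac b2|C\triangle I|.
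\]
The right-hand side therefore has non-negative expectation. It remains to note that $b/(2a+b)\ge\lambda/3$ by~\eqref{eq:consts}.

(b) Because $\vartheta(X)$ is a fair sign, the residual $R$ is symmetric, and $\pr(R>t)=\alpha/2$. Its density is at most $a+b$ and vanishes beyond $t+3\alpha$. The density equals $a$ on $(t,1-\alpha/32]$, and this interval has mass at least $\alpha/5$. Let $Q(p)$ be the point with $\pr(R>Q(p))=p$, and put $d=\alpha/2-p$. Considering the cases $d<0$, $0\le d\le\alpha/5$ and $d>\alpha/5$ gives
\[
Q(p)-t\le\frac da+\frac b{a^2}(-d)_++3\alpha\,\one\{d>\alpha/5\}.
\]
By symmetry, $\E|C_{f_\theta}(\gamma)|=2\E Q(V)$, where $V\sim\mathrm{Beta}(j,n+1-j)$ and $j=\lfloor\gamma(n+1)/2\rfloor\ge1$. We have $\mathrm{Var}(V)\le\alpha/(2n)$ and
\[
0\le\alpha/2-\E V\le(\alpha-\gamma)/2+1/n\le\alpha/10.
\]
The Cauchy--Schwarz and Chebyshev inequalities now give
\[
\E Q(V)-t\le\frac1a\Bigl(\frac{\alpha-\gamma}2+\frac1n\Bigr)+\frac b{a^2}\sqrt{\frac\alpha{2n}}+\frac{150}n.
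\]
The claim follows from~\eqref{eq:consts}.
\end{proof}

The next theorem applies to arbitrary prediction sets. They need not be intervals or make any use of the models.

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}, let $0\le\omega\le\alpha/32$, and put $\psi:=(\omega\mu)^{1/2}+\alpha^{1/4}\mu^{3/4}$. The parameters can be chosen so that $\omega(f_\theta)\le\omega$ under every $P_\theta$ and the following holds. Any prediction set $C$ with coverage at least $1-\alpha$ under every $P_\theta$ satisfies, for some $\theta$,
\[
\E_\theta|C|\ge\E_\theta|C_{f_\theta}(\alpha-c\psi)|+c\psi.
\]
\end{theorem}

\begin{proof}
Take $\delta_0=\sqrt{\alpha\mu}/8$, $\delta=\delta_0+\omega$ and $\lambda=\{\mu/(128\delta)\}^{1/2}$. These meet the parameter restrictions because $\mu\le\alpha/256$. Also $\lambda\delta=(\mu\delta/128)^{1/2}\ge\psi/46$.

We use Assouad's method \citep[see][]{tsybakov2009}. Pass from $p_1$ to $p_{-1}$ in two moves. First move the indicator. This exchanges the values $a$ and $a+b$ on a set of length $4\delta$, so it changes the square root of the density by at most $\delta b^2/a$ in squared $L^2$ norm. Then move $g$ by $2\delta_0$. We have $\|(\sqrt g)'\|_2^2\le1/\alpha$, and adding a common non-negative function only brings square roots closer, so this move contributes at most $4\delta_0^2/\alpha$. Hence
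\[
\|\sqrt{p_1}-\sqrt{p_{-1}}\|_2^2\le14\delta\lambda^2+8\delta_0^2/\alpha\le\mu/4.
\]
Suppose that $\theta$ and $\theta'$ differ in one cell. That cell has probability $1/m$, so the square roots of the two densities of $\cD$ are at squared $L^2$ distance at most $(n/m)\mu/4=1/4$. The total variation distance is thus at most $1/2$. For $x$ in that cell, $|I_\theta(x)\triangle I_{\theta'}(x)|=4\delta$, and so
\[
\E_\theta|C(\cD,x)\triangle I_\theta(x)|+\E_{\theta'}|C(\cD,x)\triangle I_{\theta'}(x)|\ge2\delta.
\]
Averaging over $x$ and $\theta$, we find a $\theta$ with $\E_\theta|C\triangle I_\theta(X_{n+1})|\ge\delta$. By Lemma~\ref{lem:family}(a), $\E_\theta|C|\ge2t+\lambda\delta/3$.

On the other hand, $\sqrt{\alpha/n}\le8\delta/\sqrt m$ and $1/n=128\delta\lambda^2/m\le32\lambda\delta/m$. For large $m_0$, Lemma~\ref{lem:family}(b) therefore gives $\E_\theta|C_{f_\theta}(\gamma)|\le2t+\lambda\delta/6$ whenever $0\le\alpha-\gamma\le\lambda\delta/48$. The result follows.
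\end{proof}

To compare this with Corollary~\ref{cor:model}(a), note that intersecting a prediction set with $[-2,2]$ preserves its coverage under $P_\theta$. If a valid procedure paid price $c\psi$ with probability $1-n^{-2}$ under every $P_\theta$, its truncation would have expected length at most $\E_\theta|C_{f_\theta}(\alpha-c\psi)|+4n^{-2}$. This contradicts Theorem~\ref{thm:lower} for large $m_0$, since $\psi\ge m/n$. Conversely, treating the $K^s$ blockwise selectors as finitely many models gives $D_1=2\log(9nK^s)$, which is of order $m$ when $K^s\ge n$. Under~\eqref{eq:range} and $K^s\ge n$, the optimal price is therefore of exact order $\psi$ for every $\omega\in[0,\alpha/32]$, with universal constants.

Finally, we consider selection by length. Let $q_k(\gamma)$ be the empirical $(1-\gamma)$-quantile of $|Y_i-f_k(X_i)|$ over the calibration points in the block of $X_{n+1}$. Let $C_{\min}(\gamma)$ be the shortest of the intervals $f_k(X_{n+1})\pm q_k(\gamma)$, with ties broken arbitrarily. A \emph{shortest-interval rule} reports $\bigcup_{\gamma\in\hat\Gamma}C_{\min}(\gamma)$, where $\hat\Gamma$ may depend on $\cD$ and $X_{n+1}$ in any way. This class contains the procedure of \citet{wang2026} whose localizer is the indicator of sharing a block. For $s=1$, it also contains the rule of \citet{yang2025} with any adjustment of the level.

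\begin{theorem}\label{thm:short}
Assume~\eqref{eq:range}. The parameters can be chosen with $\delta=\delta_0$, so that one model is exactly correct on each block and $\omega(f_\theta)=0$, and so that the following holds for every $\theta$. Any shortest-interval rule $C$ with coverage at least $1-\alpha$ under $P_\theta$ satisfies
\[
\E_\theta|C|\ge\E_\theta\bigl|C_{f_\theta}(\alpha-c\sqrt{\alpha\mu})\bigr|+c\sqrt{\alpha\mu}.
\]
\end{theorem}

\begin{proof}
Take $\delta=\delta_0=\alpha/16$ and $\lambda=2^{-9}\sqrt{\mu/\delta}$, so that $\lambda\delta=2^{-11}\sqrt{\alpha\mu}$. Put $\kappa:=2^{-11}$ and $\ell:=\delta/\mu\ge16$. Condition on $X_{n+1}$, and multiply all responses and intervals by the sign $\vartheta$ at their covariate. In the cell of $X_{n+1}$, the responses now have density $p_1$, each model predicts either $\delta$ or $-\delta$, and the target interval is $I=[\delta-t,\delta+t]$.

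At a radius $q\ge\delta$, the number of calibration points in this cell covered by the centre $\delta$, minus the number covered by $-\delta$, is
\[
W(q):=\sum_{i:\,X_i\text{ in the cell}}\sgn(Y_i)\,\one\{q-\delta<|Y_i|\le q+\delta\}.
\]
Let $G$ be the event that $W(q)<0$ whenever $|q-t|\le\kappa\delta$.

\emph{Step 1: on $G$, almost surely $|C\triangle I|\ge\kappa\delta$.} Suppose that some $C_{\min}(\gamma)$ has centre $\delta$ and radius $q$ with $|q-t|\le\kappa\delta$. Flipping the sign of the selected model in this cell gives another model, which covers more points of the block at radius $q$. The absolute residuals of that model are almost surely distinct, so its quantile is strictly less than $q$. This contradicts the definition of $C_{\min}(\gamma)$.

Three cases remain. If an interval in the union has centre $\delta$ and radius above $t+\kappa\delta$, then $|C\setminus I|\ge\kappa\delta$. If one has centre $-\delta$ and radius at least $t$, then $|C\setminus I|\ge2\delta$. Otherwise all of them end before $\delta+t-\kappa\delta$, and $|I\setminus C|\ge\kappa\delta$.

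\emph{Step 2: $G$ has probability at least $1/64$.} Let $J:=\{y:\bigl||y|-t\bigr|\le(1+\kappa)\delta\}$. Then $|J|\le8\delta$, and $a\le p_1\le a+b$ on $J$ because $t+3\delta\le1$. In this cell only, replace $p_1(y)$ by $\{p_1(y)+p_1(-y)\}/2$ for $y\in J$. As in the previous proof, this changes the law of $\cD$ in total variation by at most
\[
\Bigl(\frac nm\cdot8\delta\cdot\frac{b^2}{4a}\Bigr)^{1/2}\le\Bigl(\frac{14\delta\lambda^2}\mu\Bigr)^{1/2}\le\frac1{128}.
\]
It suffices to show that $G$ has probability at least $3/128$ under the new law.

Among the points of the cell with $Y_i\in J$, let $n_0$ count those with $\bigl||Y_i|-t\bigr|<(1-\kappa)\delta$, and let $n_1$ count the rest. Both are binomial, with $\E n_0\ge\ell$ and $\E n_1\le8\kappa\ell$. By the inequalities of Chebyshev and Markov, the events $n_0<\ell/2$ and $n_1>\ell/64$ each have probability at most $1/4$.

Condition on covariates and absolute responses for which neither event occurs. The signs of the $n_0+n_1$ points are then independent and fair. For $|q-t|\le\kappa\delta$, the value $W(q)$ is the sum $W_0$ of the $n_0$ central signs, plus two partial sums of the remaining signs, one from the points near $t-\delta$ and one from those near $t+\delta$, each ordered by absolute response. Since $\E W_0^4\le3n_0^2$, the Paley--Zygmund inequality and symmetry give $W_0\le-\sqrt{n_0}/2$ with probability at least $3/32$. Independently, by Kolmogorov's maximal inequality, all the partial sums are below $\sqrt{n_0}/4$ with probability at least $1-16n_1/n_0\ge1/2$. Together these events imply $G$. Its probability is thus at least $\frac12\cdot\frac3{32}\cdot\frac12=\frac3{128}$.

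\emph{Step 3: conclusion.} Lemma~\ref{lem:family}(a) gives $\E_\theta|C|\ge2t+\kappa\lambda\delta/192$. The last two terms in Lemma~\ref{lem:family}(b) are at most a universal constant times $\lambda\delta/\sqrt{\alpha n}$, and $\alpha n\ge256m_0$. Taking $m_0$ large and $c$ small completes the proof.
\end{proof}

\section{Discussion}

The price of selection depends on how well the benchmark is calibrated, as well as on the number of candidates. A rule that compares only lengths does not use this information. Testing each endpoint against its rivals does use it, and it lowers the price from exponent $1/2$ to exponent $3/4$ for a calibrated benchmark. Calibration has to concern the two tails separately. In Theorem~\ref{thm:lower} with $\omega=\alpha/32$, the band $I_\theta$ has exact conditional coverage at every $x$, and yet the square-root price is unavoidable.

The results have several limits. The validity proof needs independence, and not only exchangeability. The selected band may depend on the test covariate only through the random centre $\tilde X$, so one may not take the pointwise shortest safe band. When $K^s<n$, the upper and lower bounds can differ by a factor of up to order $(\log n)^{3/4}$, and the lower bounds require $m\ge m_0$. The lower bounds also use densities with small jumps, so they do not rule out faster rates for smooth noise.

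The constants in~\eqref{eq:safe} are conservative, and we report no simulations. The gain proved here is one of rate and may need large samples to appear. For finitely many models, the contrasts depend only on the orderings of the residuals and of the pairwise differences $f_k-f_{k'}$, so $\hat C$ can be computed in time polynomial in $n$ and $K$. We give no efficient algorithm for general classes of selectors. It would be useful to know whether the surrogate construction of \citet{wang2026}, combined with our contrasts, can attain the same rate with data-driven constants.

\end{document}
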